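\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\Alt}{\textsc{Alt}}

\begin{document}
\title{Short Hardness Proofs for the\\ \textsc{RegularGcc} Matrix Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
De Haan, Narodytska and Walsh proved that enforcing bound consistency on
\textsc{RegularGcc} is NP-hard with 3 values, a 4-state automaton and an
upper bound on a single value in each column. They also proved it NP-hard
with 5 columns and an unbounded number of values. We obtain each result in
a few lines from one row constraint: adjacent entries differ in parity.
Two further short arguments lower the number of states in the first result,
and the number of columns in the second, to 2. Both numbers are optimal
unless $\mathrm{P}=\mathrm{NP}$.
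\end{abstract}

\section{Introduction}

A roster can be viewed as a matrix whose rows must obey working rules and
whose columns must meet demands~\cite{BCFP}. The \textsc{RegularGcc}
constraint expresses the rules by a deterministic finite automaton (DFA),
and the demands by one global cardinality constraint (\textsc{Gcc}) per
column. The main theorem of de Haan, Narodytska and Walsh
\cite[Theorem~1]{HNW} says that enforcing bound consistency (BC) on it is
NP-hard with 3 values, a DFA of size 4, and \textsc{Gcc} constraints that
only bound the occurrences of one value from above. They also prove hardness
for \textsc{Stretch} and \textsc{Slide} rows with 3 values, and for
\textsc{Sequence} rows with 5 columns. This takes four reductions, each with
its own row constraint. We know of no later proofs of these results.

Here we use one row constraint and two reductions. Every domain consists of
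two consecutive integers, and the entries of a row must alternate in parity.
A row is then a single binary choice, and the solutions of the matrix are
precisely the solutions of the problem being reduced. The original proof of
the main theorem is already short. Ours dispenses with its cases on the signs
of literals and its separate encoding and decoding arguments. It also covers
\textsc{Slide} and \textsc{Stretch} (with restricted transitions) at no extra
cost. The largest saving is for few columns, where we need no separator
columns, cloned values or induction over the values.

Several ingredients are borrowed. Rows with just two fillings, over two
domains that share their middle value, occur in the proof of
\cite[Theorem~2]{HNW}. One row per triple of a 3D Matching instance, filled
in one of two alternating patterns, occurs in the proof of
\cite[Theorem~3]{HNW}, which acknowledges earlier work of Crama
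(cf.~\cite{CS}). Fenner~\cite{Fenner} likewise uses columns with two fillings
in a hardness proof for regex crosswords. Splitting a not-all-equal condition
into two one-sided conditions is standard (see e.g.~\cite{DD}). What we add
is to store the choice in the parity of the entries. This keeps all domains
intervals, and it lets upper bounds on one value restrict both outcomes of
the choice.

\section{Intractable cases}\label{sec:hard}

An instance of \textsc{RegularGcc} is a matrix of variables, with domains in
an explicitly listed set of integer values. Each row must be accepted by a
given DFA. Each column has its own \textsc{Gcc}, which gives lower and upper
bounds on the number of occurrences of each value. Bounds that we do not
mention are trivial. The size of a DFA counts all states, including a
rejecting sink.

Enforcing domain consistency (DC) removes each value that a variable takes in
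no solution. Enforcing BC repeatedly removes a least or greatest value that a
variable takes in no solution, even with every domain relaxed to the interval
it spans. If all domains are intervals, either procedure empties a domain iff
there is no solution. All our domains are intervals, so it suffices to prove
that deciding whether there is a solution is NP-hard. All our constructions
clearly take polynomial time.

Let \Alt{} be the row constraint
\begin{center}
\emph{adjacent entries have different parity.}
\end{center}
It is recognized by a DFA with 4 states: the start state, two states that
record the parity of the last entry, and a rejecting sink entered when a
parity repeats. If each domain in a row consists of two consecutive integers,
then \Alt{} allows \emph{exactly two fillings} of that row, one for each
parity of its first entry.

\begin{theorem}\label{thm:main}
BC and DC are NP-hard to enforce on \textsc{RegularGcc} with the 3 values
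$0,1,2$, the 4-state DFA for \Alt{} on every row, and the constraint
``$0$ occurs at most twice'' on every column.
\end{theorem}
\myproof
Given a hypergraph whose edges have exactly three vertices, it is NP-complete
to decide whether the vertices can be coloured red and blue so that every
edge contains both colours~\cite{Lovasz}.

Take one row for each vertex $v$, and columns $2j-1$ and $2j$ for the $j$th
edge $e_j$. In these two columns, row $v$ has domain $\{0,1\}$ if $v\in e_j$
and $\{1,2\}$ otherwise. Name the two fillings of a row after the colours:
\emph{red} has its $1$'s in the odd-numbered columns, and \emph{blue} has
them in the even-numbered columns.

In either column of $e_j$, only the three vertices of $e_j$ can hold a $0$,
so the column constraint says that one of them holds a $1$. Thus column
$2j-1$ says that $e_j$ has a red vertex, and column $2j$ says that it has a
blue vertex. The solutions are exactly the required colourings.
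\myqed

The starting problem conceals no work. With the bound $|e_j|-1$ in place
of $2$, the proof applies to nonempty edges of any size, and still gives
\cite[Theorem~1]{HNW}. That version follows from SAT by the usual
translation. The vertices are the literals and one new vertex $f$. The edges
are $\{p,\neg p\}$ for each variable $p$ and $\gamma\cup\{f\}$ for each
clause $\gamma$. The colour of $f$ means false.

The constraint \Alt{} also belongs to each of the special classes considered
in \cite[Section~2]{HNW}. A \textsc{Slide} constraint of arity 2 imposes a
binary relation on all adjacent entries, as \Alt{} does. A \textsc{Stretch}
constraint restricts the lengths of maximal runs of a value and the
transitions between runs. For \Alt{}, all lengths are 1 and transitions must
change parity. Finally, \textsc{Sequence}$(l,u,k,S)$ requires between $l$ and
$u$ of any $k$ consecutive entries to lie in $S$. For \Alt{}, take $l=u=1$
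and $k=2$, and let $S$ be the odd values. So the same reduction gives
Theorem~2 and Corollary~1 of~\cite{HNW}.

\begin{corollary}
With 3 values, BC and DC are NP-hard to enforce on \textsc{SlideGcc} of
arity 2, on \textsc{StretchGcc} (where transitions may be restricted), and on
\textsc{SequenceGcc}.
\end{corollary}

Restrictions on transitions are part of \textsc{Stretch} as described
in~\cite{HNW}, although the reduction there uses only lengths. We next bound
the number of columns instead of the number of values. The case $C=5$ below
gives Theorems~3 and~4 of~\cite{HNW}.

\begin{theorem}\label{thm:columns}
For every fixed $C\ge3$, BC and DC are NP-hard to enforce on
\textsc{SequenceGcc} with $C$ columns, \Alt{} on every row, and an unbounded
number of values.
\end{theorem}
\myproof
In 3D Matching we are given a partition of $\{1,\dots,3q\}$ into sets $W,Z,Y$
of size $q$, and a set $T\subseteq W\times Z\times Y$. It is NP-complete to
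decide whether some subset of $T$ covers every element exactly
once~\cite{Karp}.

For each $(w,z,y)\in T$, take a row with domains $\{2w,2w+1\}$,
$\{2z,2z+1\}$ and $\{2y,2y+1\}$. Its two fillings are
\[
 (2w,\;2z+1,\;2y)\qquad\text{and}\qquad(2w+1,\;2z,\;2y+1).
\]
Call the triple \emph{selected} if it has the first filling. For all
$w\in W$, $z\in Z$ and $y\in Y$, require exactly one $2w$ in column 1,
exactly one $2z+1$ in column 2, and exactly one $2y$ in column 3. This says
that every element lies in exactly one selected triple, so the solutions are
exactly the matchings. If $C>3$, append columns with domains $\{0,1\}$ and
trivial \textsc{Gcc} constraints. Each filling extends uniquely to them.
\myqed

This completes the proofs of all the results stated in
\cite[Section~2]{HNW}. Nothing that follows is needed for them.

\begin{remark}
The proof of \cite[Theorem~4]{HNW} uses \textsc{Sequence}$(1,2,2,S)$ with $S$
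an interval. This form can be recovered by keeping the nested domains of that
proof and replacing its induction by a sum. Let $S$ be the negative values.
Let $d(a)$ be the number of triples containing $a$; we may assume
$d(a)\ge1$. In the 3-column matrix, give each cell for element $a$ the domain
$[-a,a]$. In columns 1 and 3, require one $a$ and $d(a)-1$ copies of $-a$ for
each element $a$ of that coordinate. In column 2 do the same with the signs
exchanged. The absolute values in a column then sum to $\sum_a a\,d(a)$, the
largest total its domains permit, so each cell for $a$ holds $\pm a$.
Columns 1 and 3 each have $q$ positive entries, and these must lie in the $q$
rows where column 2 is negative. Hence those rows form a matching.
Conversely, given a matching, write $(w,-z,y)$ for its triples and
$(-w,z,-y)$ for the others. Extra columns can be fixed to $-1$.
\end{remark}

\section{Smallest intractable cases}

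We now determine how few states and how few columns suffice for hardness. For
states we change the automaton. The edge columns below work like the clause
columns in \cite[Theorem~1]{HNW}.

\begin{theorem}\label{thm:twostates}
BC and DC are NP-hard to enforce on \textsc{RegularGcc} with the 3 values
$-1,0,1$, a fixed DFA with 2 states, and in each column only an upper bound
(depending on the column) on the number of $0$'s.
\end{theorem}
\myproof
The DFA has a rejecting start state and an accepting state. The value $0$
keeps the state, $1$ leads to the accepting state, and $-1$ swaps the states.

It is NP-complete to decide whether a graph $(V,E)$ has a vertex cover of
size at most $k$~\cite{Karp}. Take a row for each vertex, a column for each
edge, and one final column. Cell $(v,e)$ has domain $\{0,1\}$ if $v\in e$ and
$\{0\}$ otherwise. Final cells have domain $\{-1,0\}$. A row is thus accepted
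iff it contains a $1$ and ends in $0$, or contains no $1$ and ends in $-1$.
Allow at most $|V|-1$ zeros in each edge column, and at most $k$ in the final
column.

$(\Rightarrow)$ In a solution, every edge column contains a $1$, so the rows
containing a $1$ form a vertex cover. They all end in $0$, so there are at
most $k$ of them.

$(\Leftarrow)$ Given a cover of size at most $k$, put a $1$ in each edge
column at an endpoint in the cover, and $0$'s in the rest of that column.
Complete each row so that it is accepted. Only rows of the cover end in $0$,
so all bounds hold.
\myqed

For columns we keep \Alt{}, and let a \textsc{Gcc} pass the choice from row
to row.

\begin{theorem}\label{thm:twocolumns}
BC and DC are NP-hard to enforce on \textsc{SequenceGcc} with 2 columns,
\Alt{} on every row, and an unbounded number of values.
\end{theorem}
\myproof
Start from the 3-column instance of Theorem~\ref{thm:columns}. Replace its
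$i$th row $(x_1,x_2,x_3)$ by the three rows $(h_j,x_j)$ for $j=1,2,3$, where
$h_j$ is a new variable with domain $\{4i+j,\,4i+j+1\}$. Different $i$ use
disjoint values in the first column. In that column, require exactly one
$4i+2$ and exactly one $4i+3$ for each $i$. Then $h_2$ determines $h_1$ and
$h_3$, and the possibilities for $(h_1,h_2,h_3)$ are exactly
\[
 (4i+1,\;4i+2,\;4i+3)\qquad\text{and}\qquad(4i+2,\;4i+3,\;4i+4).
\]
So the $h_j$ can be chosen to satisfy \Alt{} on the three new rows iff
$(x_1,x_2,x_3)$ satisfies \Alt{}. The three old columns use disjoint sets of
values, so their \textsc{Gcc} constraints merge into an equivalent single
\textsc{Gcc} on the new second column. Hence the new instance has a solution
iff the old one does.
\myqed

Neither 2 can be lowered unless $\mathrm{P}=\mathrm{NP}$. With one state or
one column, the row constraints amount to restrictions on individual domains.
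What remains is a set of independent \textsc{Gcc} constraints, which can be
solved in polynomial time~\cite{Regin}. Enforcing BC or DC takes polynomially
many such tests.

For a similar reason, we cannot bound the values and the columns at once. In
that case there is a constant number $N$ of possible row words. With $R$
rows, we can try all of the at most $(R+1)^N$ choices of how often each word
is used. For each choice we check the column bounds, and test by bipartite
matching whether the words can be assigned to rows that allow them. This
takes polynomial time.

\section{Conclusions}

Alternating parity turns each row into one binary choice while keeping every
domain an interval. With two columns per edge, these choices are hypergraph
colourings, which gives hardness for 3 values and 4 states. With one column
per coordinate, they are 3D matchings, which gives hardness for 3 columns.
Hardness persists with 2 states and 3 values, and also with 2 columns and an
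unbounded number of values.

\end{document}
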